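\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\eps{\epsilon}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathop{\mathbb{E}}\nolimits}
\newcommand\Tr{\mathop{\rm Tr}\nolimits}
\newcommand\diag{\mathop{\rm diag}\nolimits}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\Gap{{\rm Gap}}
\newcommand\fopt{f^{\rm opt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\title{Hardness of Rank-One Downdate\\ for Every Fixed Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Rank-one downdate (R1D) was introduced by Biggs, Ghodsi and Vavasis in
2008 as a greedy method for nonnegative matrix factorization.  Each step
seeks a submatrix maximizing its squared Frobenius norm minus $\gamma$
times its squared distance from rank one.  They conjectured that this
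problem is NP-hard for fixed $\gamma$.  We prove that for all fixed
$\gamma>1$ and $\eps>0$ it is NP-hard even to approximate the optimum
within a factor $n^{1-\eps}$ on $n\times n$ nonnegative matrices.  For
rational $\gamma$ this holds on $0$--$1$ matrices.  The exponent is
optimal, since the single column from which R1D starts achieves the
factor $n$.  We also determine the effect of a vanishing penalty: if
${\rm P}\ne{\rm NP}$ and $\gamma=1+n^{-\theta}$ with $0<\theta<1$, then
the best exponent attainable in polynomial time is $1-\theta$.
\end{abstract}

\section{Approximately Rank-One Submatrices}

A topic in a text corpus, or a feature in a collection of images, often
appears in the data matrix as a large submatrix that is close to rank
one.  Nonnegative matrix factorization (NMF) \cite{LS} describes the data
as a sum of such parts.  The R1D algorithm of Biggs, Ghodsi and Vavasis
\cite{BGV} extracts the parts one at a time.  It scores each submatrix by
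an objective function that rewards norm and charges a penalty, with
weight $\gamma$, for departure from rank one.

The recovery theorems of \cite{BGV} concern the exact maximizer of this
function, whereas the algorithm runs a local search from the column of
largest norm.  One would like to replace the search by an efficient
method with a good guarantee.  It is shown in \cite{BGV} that exact
maximization is NP-hard if $\gamma$ may exceed the number of entries of
the matrix.  Hardness for a fixed value, such as the value $\gamma=4$ in
their main theorem, is left as a conjecture.

We prove the conjecture for every $\gamma>1$.  We also show that, unless
${\rm P}={\rm NP}$, no polynomial-time method improves on the worst-case
ratio of the starting column by a factor $n^\eps$.  The difficulty
persists when the matrix hides an all-ones block with $n^{1-\eps}$ rows
and columns.

Section~\ref{sec:obj} defines the objective function and gives the upper
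bound that we will match.  Earlier work is discussed in
Section~\ref{sec:related}.  Section~\ref{sec:main} contains the main
theorem, and Section~\ref{sec:bitmap} treats bitmap images, that is,
$0$--$1$ matrices.

\section{Objective Function and Two Trivial Solutions}
\label{sec:obj}

Let $A$ be an $m\times n$ matrix, and let $B=A(M,N)$ be its submatrix
with row set $M$ and column set $N$.  With the rank-one approximation of
$B$ chosen optimally, the objective function of \cite{BGV} is
\begin{equation}
f_\gamma(M,N)=\gamma\Vert B\Vert_2^2-(\gamma-1)\Vert B\Vert_F^2
=\sigma_1(B)^2-(\gamma-1)\sum_{i\ge2}\sigma_i(B)^2 .
\label{eq:obj}
\end{equation}
We write $\fopt_\gamma$ for its maximum over $M$ and $N$.  The second
expression shows that $f_\gamma$ is nonincreasing in $\gamma$.

\begin{lemma}
Let $\gamma>1$.  The column of largest norm has value at least
$\fopt_\gamma/n$.  The better of this column and the whole matrix has
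value at least $\fopt_\gamma/(1+(\gamma-1)n)$.
\label{lem:trivial}
\end{lemma}

\begin{proof}
The value of the column is its squared norm, say $c$.  We have
$\fopt_\gamma\le\Vert A\Vert_2^2\le\Vert A\Vert_F^2\le nc$.  The whole
matrix has value $c'\ge\Vert A\Vert_2^2-(\gamma-1)nc$, so
$\fopt_\gamma\le c'+(\gamma-1)nc$.
\end{proof}

\noindent{\bf Remark.}  The inner loop of R1D starts from this column and
never lowers the objective.  It therefore achieves the ratio $n$.

\section{Related Work}
\label{sec:related}

The hardness proof in \cite{BGV} takes $\gamma$ so large that the problem
becomes maximum edge biclique, which is NP-hard \cite{Peeters}.  Other
rank-one problems were proved NP-hard by Gillis and Glineur \cite{GG} and
Gillis and Vavasis \cite{GV}, and rank-two NMF by Vandaele
\cite{Vandaele}.  Doan and Vavasis \cite{DV} study a convex program for
finding approximately rank-one submatrices.  We know of no earlier
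hardness result for \eqref{eq:obj} with fixed $\gamma$.

The closest inapproximability results concern bicliques.  Feige
\cite{Feige} and Khot \cite{Khot} obtained gaps under assumptions
stronger than ${\rm P}\ne{\rm NP}$.  Manurangsi \cite{Man} obtained the
factor $n^{1-\eps}$ assuming the Small Set Expansion Hypothesis and
${\rm NP}\not\subseteq{\rm BPP}$.  Tan \cite{Tan} obtained the factor
$n^{1/5-\eps}$ for the largest submatrix sum of a $\pm1$ matrix, assuming
${\rm RP}\ne{\rm NP}$.  These results do not apply directly to
\eqref{eq:obj}, because for fixed $\gamma$ a submatrix can score well
with a constant fraction of zeros.

We need a robust biclique-type gap with no extra hypothesis, and we prove
one as a tool.  Its central idea is taken from OpenAI's recent proof of
hardness for uniform sparsest cut \cite{OpenAI}: encode a table by matrix
minors, which have bounded degree along a well-mixing family of low-rank
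directions.  That paper also corrects proofs along most directions and
uses a mixing parity test.  Lemmas~\ref{lem:minors}--\ref{lem:parity}
adapt these ideas, with full proofs apart from the quoted results R1 and
R2 below.  A related constant gap for densest $k$-subgraph is the subject
of \cite{DkS}.  Other borrowed techniques are credited where they occur.

The contribution of this paper is the passage from such a gap to singular
values, with essentially no loss in the exponent.  Like Tan, we simulate
weights by patterns of a prescribed density.  Our patterns are explicit,
and their spectral norms determine the dependence on $\gamma$.

\section{Hardness of this objective function on nonnegative matrices}
\label{sec:main}

All reductions in this paper are deterministic and run in polynomial
time.  The main theorem does not mention $\gamma$.

\begin{theorem}
Fix positive rationals $\theta,\eps$ with $\theta+3\eps<1$.  Given an
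$n\times n$ matrix $A$ with entries in $\{1,\ldots,n+1\}$, it is NP-hard
to distinguish the following cases.
\begin{itemize}
\item[\rm(Y)] $A$ has an all-ones submatrix with at least $n^{1-\eps}$
rows and at least $n^{1-\eps}$ columns.
\item[\rm(N)] Every submatrix $B$ of $A$ satisfies
$\Vert B\Vert_2^2\le n^{-\theta}\Vert B\Vert_F^2+n^{1+\theta+\eps}$.
\end{itemize}
\label{thm:main}
\end{theorem}

Thus, in case (N), a submatrix whose best rank-one approximation captures
even one percent of its squared norm has squared norm
$O(n^{1+\theta+\eps})$.

\begin{corollary}
Fix $0\le\theta<1$, $0<\eps<1-\theta$ and $c>0$, and let
$\gamma=\gamma(n)\ge1+cn^{-\theta}$.  It is NP-hard to approximate
$\fopt_\gamma$ within a factor $n^{1-\theta-\eps}$ on $n\times n$
nonnegative matrices.  In particular, the factor $n^{1-\eps}$ is NP-hard
for every fixed $\gamma>1$.
\label{cor:main}
\end{corollary}

\begin{proof}
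Apply the theorem with rationals $\theta'\in(\theta,\theta+\eps/5]$ and
$\eps'\in(0,\eps/5]$.  In case (Y), $\fopt_\gamma\ge n^{2-2\eps'}$.  Put
$\gamma_0=1/(1-n^{-\theta'})$, which is at most $\min(\gamma,2)$ for large
$n$.  In case (N),
$$f_\gamma(M,N)\le f_{\gamma_0}(M,N)
=\gamma_0\left(\Vert B\Vert_2^2-n^{-\theta'}\Vert B\Vert_F^2\right)
\le2n^{1+\theta'+\eps'}.$$
The ratio of the two bounds is at least $n^{1-\theta-4\eps/5}/2$.
\end{proof}

By Lemma~\ref{lem:trivial}, the exponent is optimal both for fixed
$\gamma$ and for $\gamma=1+n^{-\theta}$.

We prove Theorem~\ref{thm:main} by reduction from graph
$3$-colorability, in the following steps.
\begin{itemize}
\item In Lemmas~\ref{lem:minors}--\ref{lem:verifier}, we encode a
coloring so that it can be verified by reading a constant number of bits.
\item In Lemma~\ref{lem:parity}, we show that the encoding satisfies
parity checks whose positions are well mixed.
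\item In Lemma~\ref{lem:constgap}, we deduce a constant gap for finding
two large sets with no conflict between them.
\item In Lemmas~\ref{lem:boost}--\ref{lem:obstacles}, we amplify the gap.
This gives a small family of rectangles in an $n\times n$ array that a
large submatrix can avoid only if the graph is $3$-colorable.
\item Finally, we fill these rectangles with sparse large entries, which
add much to the Frobenius norm and little to the $2$-norm.
\end{itemize}

Four known results will be used.

\medskip\noindent{\bf R1} (the quadratic evaluation pencil of
\cite[Section 2]{OpenAI}, built on the curves of \cite{GS}).  Fix
$0<\lambda_0<1$ and a sufficiently large power $q$ of $4$.  Given $d$, one
can construct in time $2^{O(d)}$ a list of $O(d)$ vectors in $\F_q^d$,
including the standard basis, such that every homogeneous quadratic
polynomial vanishes either on the whole list or on at most a fraction
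$\lambda_0$ of it.

\medskip\noindent{\bf R2} (linearity testing \cite{BLR,BCHKS}).  If
$\pi:\F_2^l\to\F_2$ has relative distance $\delta$ from the nearest linear
function, then $\pi(c)+\pi(c')\ne\pi(c+c')$ for at least a fraction
$\delta$ of the pairs $c,c'$.

\medskip\noindent{\bf R3} (expanders \cite{Alon}).  For fixed even $k\ge4$
and all large $n$, one can construct in polynomial time a $k$-regular
graph on $n$ vertices whose nontrivial eigenvalues have modulus at most
$2\sqrt k$.

\medskip\noindent{\bf R4} (somewhere condensers \cite{BKSSW,Zuck}).  For
$0<\delta\le1/2$ there is a constant $h$ such that, for all large $l$,
there are polynomial-time computable maps
$C_1,\ldots,C_h:\{0,1\}^l\to\{0,1\}^m$, with $\Omega(l)\le m\le l$, having
the following property.  Every set of at least $2^{\delta l}$ strings has
an image of size at least $2^{11m/12}$ under one of the maps.  (Apply a
somewhere condenser from entropy rate $\delta$ to rate $23/24$ to the
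uniform distribution on the set.)

\medskip
We begin with the parameters of the encoding.  Let $\lambda=2^{-26}$.
Apply R1 with $\lambda_0=\lambda/2$ and with a constant $q$ so large that
$1/(q-1)\le\lambda/2$.  Write $\F=\F_q$, and let $\Tr:\F\to\F_2$ be the
trace.  Expectations, norms and inner products of real functions refer to
the uniform distribution.

A list $D$ of nonzero vectors in a finite $\F$-vector space is {\em
$\kappa$-mixing} if every nonzero linear form vanishes on at most a
fraction $\kappa$ of $D$.  Let $Tg(p)$ be the mean of $g(p+tu)$ over
$u\in D$ and $t\in\F\setminus\{0\}$.  If a linear form $\xi$ vanishes on a
fraction $a$ of $D$, then $(-1)^{\Tr\xi}$ is an eigenfunction of $T$ with
eigenvalue $a-(1-a)/(q-1)$.  Hence, for a $\kappa$-mixing list with
$\kappa\ge\lambda$,
\begin{equation}
\Vert Tg\Vert\le|\E g|+\kappa\Vert g\Vert,\qquad
\langle g,Tg\rangle\le(\E g)^2+\kappa\Vert g\Vert^2 .
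\label{eq:mix}
\end{equation}

A function $G$ with values in $\F$ or $\F^r$ has {\em degree at most $e$
along $D$} if $t\mapsto G(p+tu)$ is a polynomial of degree at most $e$ for
every $p$ and every $u\in D$.  We will use the following {\em identity
principle}: a function of degree at most $10$ along a $2\lambda$-mixing
list that vanishes on half the points vanishes everywhere.  Indeed, if
the indicator $g$ of its support has mean $\mu>0$, then
$(1-10/(q-1))\mu\le\langle g,Tg\rangle\le\mu^2+2\lambda\mu$, which forces
$\mu>1/2$.

Let $H$ be the input graph, padded with isolated vertices so that its
vertex set is $\{0,1\}^d$.  Take the list from R1 and discard any zero
vectors.  Let $D_1$ list the matrices $avv^T$, for $v$ in the list and
$a\in\F\setminus\{0\}$, and let $W$ be their span.  Then $\dim W=O(d)$,
and $W$ contains all diagonal matrices.  A linear form evaluated at $vv^T$
is a quadratic in $v$, so $D_1$ is $\lambda_0$-mixing in $W$.  Every power
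$D_1^j$ is $\lambda$-mixing in $W^j$.  To see this, take a nonzero
component of the linear form.  Unless that component vanishes at $vv^T$,
at most one choice of $a$ makes the whole form vanish.

Put $\Omega=W^2$ and $D=D_1^2$; both have polynomial size.  Degrees are
along $D$ unless stated otherwise.  We view $p=(X,Y)\in\Omega$ as a block
diagonal matrix of order $2d$.  Every direction in $D$ has rank two, so
every minor of $p$ has degree at most $2$.  For
$S\subset\{1,\ldots,2d\}$, let $\Delta_S(p)$ be the principal minor on
$S$, with $\Delta_\emptyset=1$.  If $\phi:\{0,1\}^{2d}\to\F$ has
multilinear expansion $\sum_S\phi_S\prod_{i\in S}x_i$, define its {\em
lift} to be $[\phi]=\sum_S\phi_S\Delta_S$.  The lift agrees with $\phi$ on
the {\em Boolean points}, by which we mean the diagonal $0$--$1$ matrices.

The first lemma plays the role of the usual certificate that a polynomial
vanishes on a cube \cite{BS}.

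\begin{lemma}
There are $O(d)$ efficiently computable functions $Z_j$ on $\Omega$, of
degree at most $2$ and vanishing on the Boolean points, such that for all
$\phi,\psi$ we have
$[\phi][\psi]-[\phi\psi]=\sum_jZ_jQ_j$
for some functions $Q_j$ of degree at most $5$.
\label{lem:minors}
\end{lemma}

\begin{proof}
The off-diagonal entries of $p$ are linear forms on $\Omega$.  Let the
$Z_j$ be a basis of their span, which has size at most $\dim\Omega$,
together with the functions $p_{ii}^2-p_{ii}$.  Write $\equiv$ for
equality modulo the vector space of sums $\sum Z_jQ_j$ with all $Q_j$ of
degree at most $5$.  By bilinearity, it suffices to prove
$\Delta_S\Delta_{S'}\equiv\Delta_{S\cup S'}$.

For $i\in S$, expansion along row $i$ gives
\begin{equation}
\Delta_S=p_{ii}\Delta_{S\setminus i}
+\sum_{j\in S\setminus i}p_{ij}\cdot(\mbox{a minor}).
\label{eq:laplace}
\end{equation}
Thus $\Delta_S\Delta_{S'}\equiv p_{ii}\Delta_{S\setminus i}\Delta_{S'}$.
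We claim that the right side is
$\equiv\Delta_{S\setminus i}\Delta_{S'\cup i}$.  If $i\notin S'$, multiply
the expansion \eqref{eq:laplace} of $\Delta_{S'\cup i}$ by
$\Delta_{S\setminus i}$.  If $i\in S'$, multiply the expansion of
$\Delta_{S'}$ by $(p_{ii}-1)\Delta_{S\setminus i}$.  In both cases the
coefficients of the $Z_j$ have degree at most $5$.  Repeating this step
moves every element of $S$ into $S'$.
\end{proof}

A {\em shape} $\tau=(u,t_1,\ldots,t_6)$ consists of $u\in D$ and six
distinct nonzero scalars.  For $G:\Omega\to\F^r$, let the {\em prediction}
$L_\tau G(p)$ be the value at $0$ of the polynomial of degree at most $5$
that equals $G(p+t_iu)$ at each $t_i$.  The operators $L_\tau$ are linear
combinations of translations, so they commute.  The next proof combines
the voting argument of Rubinfeld and Sudan \cite{RS} with local correction
on an expander, as in \cite{DELLM}.

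\begin{lemma}
Suppose that $L_\tau G(p)\ne G(p)$ for at most a fraction $\delta$ of the
pairs $(p,\tau)$, where $\delta$ is smaller than a suitable constant.
Then one can change $G$ on a fraction at most $\delta$ of $\Omega$ so that
it has degree at most $5$ along a sublist $D'$ with $|D'|\ge3|D|/4$.
\label{lem:correct}
\end{lemma}

\begin{proof}
Start with $D'=D$.  Let $b_\tau(p)$ be the indicator of
$L_\tau G(p)\ne G(p)$, and let $b(p)$ be its mean over the shapes with
direction in $D'$.  A pair $(p,\tau)$ fails exactly when its seven values
do not fit a polynomial of degree at most $5$.  This condition, and the
distribution of a random pair, are symmetric in the seven points.

Apply the following moves as long as possible.  If some shape with
direction in $D'$ has $\E b_\tau>1/24$, delete its direction.  If
$b(p)>3/4$ and at least half of the predictions at $p$ agree, reset $G(p)$
to their common value.  The potential $(|D'|/|D|)\E b$ is initially at
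most $\delta$.  A deletion lowers it by at least $1/(24q^6|D|)$, so for
small $\delta$ at most a quarter of $D$ is deleted.  A reset lowers $b(p)$
by at least $1/4$.  By the symmetry, it lowers the potential by at least
$(3/4)\cdot7/(4|\Omega|)>1/|\Omega|$.  Hence there are at most
$\delta|\Omega|$ resets.

At termination $D'$ is $2\lambda$-mixing; let $T$ be its averaging
operator.  Consider shapes $\tau=(u,t_1,\ldots,t_6)$ and
$\sigma=(v,s_1,\ldots,s_6)$ with directions in $D'$.  We have
\begin{equation}
{\bf1}\{L_\sigma G(p)\ne L_\tau G(p)\}
\le\sum_{i=1}^6b_\sigma(p+t_iu)+\sum_{j=1}^6b_\tau(p+s_jv),
\label{eq:grid}
\end{equation}
since both predictions equal $L_\sigma L_\tau G(p)$ when the right side is
zero.  The mean of the left side over $\sigma,\tau$ is at least $b(p)/2$.
Indeed, it is at least $2b(p)(1-b(p))$, which suffices if $b(p)\le3/4$.
Otherwise no value receives half of the predictions, and the mean is at
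least $1/2$.  Therefore $b\le24Tb$ pointwise, and \eqref{eq:mix} gives
$\Vert b\Vert\le48\E b$.

Next, $b_\tau(p)$ is at most $b_\sigma(p)$ plus the left side of
\eqref{eq:grid}.  Averaging over $\sigma$ yields
$$b_\tau(p)\le b(p)+\sum_{i=1}^6b(p+t_iu)+6Tb_\tau(p).$$
Multiply by $b_\tau(p)$ and average over $p$ and $\tau$.  By the symmetry,
each of the first seven terms contributes $\Vert b\Vert^2$.  By
\eqref{eq:mix},
$\langle b_\tau,Tb_\tau\rangle\le(1/24+2\lambda)\E b_\tau\le\E b_\tau/12$.
Thus
$$\E b\le14\Vert b\Vert^2\le14\cdot48^2(\E b)^2.$$
Since $\E b\le4\delta/3$, this forces $b=0$ when $\delta$ is small.
\end{proof}

Let $I=\Omega\times\F^r$ be the set of {\em positions}; it has polynomial
size if $r=O(d)$.  A {\em proof} is a function $\pi:I\to\F_2$.  It is {\em
regular} if $\pi(p,c)=\Tr(c\cdot G(p))$ for some $G:\Omega\to\F^r$ of
degree at most $5$.

\begin{lemma}
There are constants $h$ and $\zeta\in[1/2,1)$ and, for some $r=O(d)$, a
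nonadaptive verifier constructible in polynomial time, with these
properties.  It has polynomially many equally likely runs, and it reads
$h$ positions, each uniformly distributed in $I$.  If $H$ is
$3$-colorable, some regular proof is always accepted.  Otherwise every
proof is accepted with probability at most $\zeta$.
\label{lem:verifier}
\end{lemma}

\begin{proof}
Name the coordinates of $G$ as $G_1,\ldots,G_4$ and $Q_{1j},Q_{2j},Q_{3j}$,
where $j$ indexes the $Z_j$.  Let $e(x,y)\in\{0,1\}$ be the adjacency
function of $H$.  Consider the following tests, with all choices uniform.
\begin{itemize}
\item[(i)] $c\cdot L_\tau G(p)=c\cdot G(p)$.
\item[(ii)] $G_1(X,Y)=G_2(Y',X)$.
\item[(iii)] At a point $p$, the three quantities
$$G_1^2-G_3,\qquad G_1G_3-1,\qquad(G_1-G_2)G_4-[e]$$
equal $\sum_jZ_jQ_{1j}$, $\sum_jZ_jQ_{2j}$ and $\sum_jZ_jQ_{3j}$
respectively.
\end{itemize}
Each test needs a constant number of values $c\cdot G(p)$ with $p$
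uniform.  The verifier obtains such a value from the bits
$\pi(p,c'+ac)+\pi(p,c')$, where $c'$ is uniform and $a$ runs through a
basis of $\F$ over $\F_2$.  It performs (i)--(iii) in this way, and it also
applies the test of R2 to $\pi(p,\cdot)$ for a uniform $p$.

Suppose that $\chi$ is a proper coloring by the three cube roots of unity
in $\F$.  Let $G_1,\ldots,G_4$ be the lifts of $\chi(x)$, $\chi(y)$,
$\chi(x)^2$, and the function equal to $1/(\chi(x)-\chi(y))$ on edges and
$0$ elsewhere.  Then $G_1$ and $G_2$ are the same function of $X$ and of
$Y$ respectively, so (ii) holds.  Lemma~\ref{lem:minors} supplies the
remaining coordinates so that (i) and (iii) hold.

Conversely, suppose that $\pi$ is rejected with probability at most a
small constant $\delta$.  Choose $G(p)$ so that $\Tr(c\cdot G(p))$ is a
nearest $\F_2$-linear function to $\pi(p,\cdot)$.  By R2, the mean distance
is at most $\delta$.  All queries are uniform, so $G$ fails (i)--(iii)
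with probability $O(\delta)$.  A random $c$ detects a wrong prediction with
probability $1-1/q$, so Lemma~\ref{lem:correct} applies.  The corrected
$G$ has degree at most $5$ along $D'$ and still fails (ii) and (iii) with
probability $O(\delta)$.

Both sides of the equations in (iii) have degree at most $10$ along $D'$.
Both sides of (ii) have degree at most $5$ along the directions
$(u,v,v')$ with $(u,v),(v',u)\in D'$.  These directions make up at least
half of $D_1^3$, so they are $2\lambda$-mixing.  By the identity
principle, (ii) and (iii) hold everywhere.  By (ii), the value
$\chi(x)=G_1(\diag x,Y)=G_2(Y',\diag x)$ depends only on $x$.  At the
Boolean points, (iii) gives $\chi(x)^3=1$, and it gives
$\chi(x)\ne\chi(y)$ on every edge.  Hence $H$ is $3$-colorable.
\end{proof}

A random {\em parity check} is chosen as follows.  Pick $p\in\Omega$,
$u\in D$ and distinct $t_1,\ldots,t_{17}\in\F$ uniformly.  Pick
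$c_1,\ldots,c_{17}\in\F^r$ uniformly subject to $\sum_it_i^jc_i=0$ for
$0\le j\le5$.  The check consists of the positions $\iota_i=(p_i,c_i)$,
where $p_i=p+t_iu$.  Each $\iota_i$ is uniform in $I$, and every regular
proof satisfies $\sum_i\pi(\iota_i)=0$.

\begin{lemma}
Let $z:I\to[-1,1]$, $\mu=\E z$ and $\rho=\E z^2$.  For a random parity
check,
$$\frac12\E\Big[\prod_{i=1}^{17}(1+z(\iota_i))
+\prod_{i=1}^{17}(1-z(\iota_i))\Big]\le1+2^{16}\mu^2+\rho/2 .$$
\label{lem:parity}
\end{lemma}

\begin{proof}
The left side is $1$ plus the sum of $\E\prod_{i\in S}z(\iota_i)$ over the
nonempty sets $S$ of even size.  There are fewer than $2^{16}$ of them, so
it suffices to bound each term by $\mu^2+300\lambda\rho$.  Because $17$ is
odd, $S$ omits some index.

Expand $z(p,c)=\sum_a\hat z_p(a)(-1)^{\Tr(c\cdot a)}$.  The mean of
$\prod_{i\in S}z(\iota_i)$ over the $c_i$ is
$$\sum_w\prod_{i\in S}\hat z_{p_i}(w(t_i)),$$
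where $w$ ranges over the $\F^r$-valued polynomials of degree at most $5$
that vanish at $t_j$ for all $j\notin S$.

A nonzero $w$ can occur only if $|S|\ge12$.  Fix $p$, $u$ and the $t_i$
with $i\in S$.  A given nonzero $w$ then occurs with probability at most
$5/(q-16)\le10\lambda$.  Take two disjoint groups of six indices in $S$.
The values of $w$ on either group determine $w$.  By the Cauchy--Schwarz
inequality and Parseval's identity, the sum of
$\prod_{i\in S}|\hat z_{p_i}(w(t_i))|$ over all $w$ of degree at most $5$
is at most the product of the twelve norms $\Vert z(p_i,\cdot)\Vert$.
These norms are at most $1$, and a product of two of them has mean at most
$\rho$.  So the nonzero $w$ contribute at most $10\lambda\rho$.

The term $w=0$ is $\prod_{i\in S}g(p+t_iu)$, where $g(p)=\hat z_p(0)$.  For
any fixed $t_i$, distinct or not, its mean over $p,u$ has modulus at most
$\Vert g\Vert^2\le\rho$.  Making the $t_i$ independent therefore changes
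the overall mean by at most $2\binom{16}2\rho/q\le240\lambda\rho$.  For
independent $t_i$ the mean is at most
$$\E_{p,u}\big(\E_tg(p+tu)\big)^2
=\frac1q\Vert g\Vert^2+\Big(1-\frac1q\Big)\langle g,Tg\rangle
\le\mu^2+2\lambda\rho .$$
Adding the three bounds proves the lemma.
\end{proof}

A {\em conflict system} consists of finite sets $\cX,\cY$ and a set of
pairs in $\cX\times\cY$ called conflicts.  A pair of subsets
$U\subset\cX$, $V\subset\cY$ is {\em free} if $U\times V$ contains no
conflict.  Their {\em densities} are $|U|/|\cX|$ and $|V|/|\cY|$.  For
constants $0<\alpha'<\alpha<1$ and $0<\beta'<\beta<1$, the problem
$\Gap(\alpha,\beta;\alpha',\beta')$ is to distinguish systems having a
free pair with densities at least $\alpha,\beta$ from systems having none
with densities at least $\alpha',\beta'$.

The next construction is a bipartite form of the graph of \cite{FGLSS}.
The use of parity checks follows \cite{Feige,Khot}, and the count of the
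values available to the two sides follows \cite{ManDkS}.

\begin{lemma}
$\Gap(\alpha,\alpha;\alpha',\alpha')$ is NP-hard for some constants
$0<\alpha'<\alpha<1$.
\label{lem:constgap}
\end{lemma}

\begin{proof}
Put $\ell=h2^{h+3}$ and $\ell'=2^{16}\ell$.  A {\em trial} consists of one
run of the verifier, $\ell$ parity checks and $\ell'$ uniform positions,
all independent.  It has $k=h+17\ell+\ell'$ slots, each holding a position.
A {\em claim} is a trial together with a bit for each slot.  It is {\em
admissible} if these bits satisfy the verifier and the parity checks.  Let
$\cX=\cY$ be the set of all claims.  Two claims conflict if either is
inadmissible, or if some position receives $0$ in one and $1$ in the
other.  Let $\alpha=2^{-k}$.

If $H$ is $3$-colorable, take $U=V$ to be the claims that agree with an
accepted regular proof.  This pair is free, and both densities are
$\alpha$.

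Suppose that $H$ is not $3$-colorable, and let $(U,V)$ be a free pair of
nonempty sets.  All their claims are admissible.  Let $U_\iota$ be the set
of bits that claims in $U$ give to position $\iota$, and put
$z(\iota)=|U_\iota|-1$.  Claims in $V$ can give $\iota$ only bits in
$V_\iota=\{a:1-a\notin U_\iota\}$, a set of size $1-z(\iota)$.  Where
$z(\iota)=0$, both sets consist of the same bit $\pi(\iota)$.  Extend $\pi$
arbitrarily to a proof.  Let $\mu=\E z$ and $\rho=\E z^2=\Pr(z\ne0)$.

The density of $U$ is at most $\alpha$ times the expected number of
admissible ways to fill the slots of a random trial from the sets
$U_\iota$.  The same holds for $V$.  These expectations factor over the
parts of the trial, and we bound the geometric mean of the two factors
for each part.

For the run of the verifier, both factors are at most
$\zeta+h2^h\rho\le\zeta\exp(h2^{h+1}\rho)$.  For a single position the
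factors are $1\pm\mu$, with geometric mean at most $\exp(-\mu^2/2)$.  For a
parity check, the number of fillings is at most
$$\frac12\prod_i(1\pm z(\iota_i))
+\frac12{\bf1}\{z(\iota_i)=0\mbox{ for all }i\},$$
because exactly half of all fillings are even as soon as one slot has two
choices.  The indicator has mean at most $1-\rho$.  By
Lemma~\ref{lem:parity}, the arithmetic mean of the two factors is at most
$1+2^{15}\mu^2-\rho/4$.  The geometric mean of the densities of $U$ and $V$
is therefore at most
$$\alpha\zeta\exp\left(h2^{h+1}\rho+\ell(2^{15}\mu^2-\rho/4)
-\ell'\mu^2/2\right)=\alpha\zeta .$$
Take $\alpha'=\alpha(1+\zeta)/2$.
\end{proof}

Taking products would widen this gap, but it would leave
$\log\alpha'/\log\alpha$ unchanged.  We need that ratio to be large on
both sides.

\begin{lemma}
For every integer $K\ge2$ there is a constant $a\in(0,1/2]$ such that
$\Gap(a,1/2;a^K,2^{-K})$ is NP-hard.
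\label{lem:boost}
\end{lemma}

\begin{proof}
Let $\kappa>1$ satisfy $\alpha'<\alpha^\kappa$, and let $0<\eta<1/2$.  We
first reduce any problem $\Gap(\alpha,\beta;\alpha',\beta')$ to
$\Gap(a,1/2;a^\kappa,\eta)$, for some constant $a\le1/2$.

Replace $\cY$ by $\cY^r$, where $x$ conflicts with a tuple if it conflicts
with some entry.  A set of tuples of density at least $\beta'^r$ uses a set
of entries of density at least $\beta'$.  So this step replaces
$\beta,\beta'$ by their $r$th powers, and we may assume
$\beta'\le\eta\beta/4$.

Let $k=\lceil1/\beta\rceil$, and let $\ell$ be a large constant.  Form the
system on $\cX^\ell$ and $\cY^k$ in which $(x_1,\ldots,x_\ell)$ conflicts
with $(y_1,\ldots,y_k)$ if {\em every} $y_j$ conflicts with {\em some}
$x_i$.  If $(U,V)$ is free with densities at least $\alpha,\beta$, then
$U^\ell$ and the set of tuples having an entry in $V$ form a free pair.
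Its densities are at least $a=\alpha^\ell$ and $1-(1-\beta)^k\ge1/2$.

Now suppose that no free pair has densities at least $\alpha',\beta'$.  Let
$V^*\subset\cY^k$ have density at least $\eta$.  Call a prefix of length
$j$ {\em good} if at least a fraction $\eta(1-j/(2k))$ of its completions
lie in $V^*$.  The empty prefix is good, and a good prefix of length $k$
lies in $V^*$.  Given a shorter good prefix, averaging shows that the
elements extending it to a good prefix have density at least
$\eta/(2k)\ge\beta'$.  Hence a random $x$ conflicts with none of them with
probability less than $\alpha'$.

Read random $x_1,\ldots,x_\ell$ in order.  Whenever possible, extend the
current good prefix by an element that conflicts with the $x_i$ just read.
If the prefix reaches length $k$, then $(x_1,\ldots,x_\ell)$ conflicts with
a member of $V^*$.  Otherwise at least $\ell-k$ attempts have failed.  This
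has probability at most $\binom\ell k\alpha'^{\,\ell-k}$, which is less
than $\alpha^{\kappa\ell}=a^\kappa$ for large $\ell$.  The reduction is
proved.

Apply it to Lemma~\ref{lem:constgap} with $\kappa$ close to $1$ and
$\eta=2^{-K-1}$.  After exchanging the sides, we find that
$\Gap(1/2,a;2^{-K-1},a^\kappa)$ is NP-hard.  Apply the reduction again,
now with exponent $K$ and $\eta=2^{-K}$.
\end{proof}

The next lemma follows Zuckerman's use of condensers and expander walks
\cite{Zuck}.  We add shifts that hit combinatorial rectangles, as in
\cite{LLSZ}.

\begin{lemma}
For every rational $\delta\in(0,1)$ there is an integer $K\ge2$ such that,
for each constant $\alpha\in(0,1/2]$, the following holds with some
constant $C$.  Given a sufficiently large set $\cX$ and an integer
$n\ge|\cX|^C$, one can list $n$ subsets of $\cX$, with repetition, in time
polynomial in $n$, so that every set of density at least $\alpha$ contains
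at least $n^{1-\delta}$ of them and every set of density at most
$\alpha^K$ contains at most $n^\delta$ of them.
\label{lem:sample}
\end{lemma}

\begin{proof}
Apply R4 with $\delta/2$ and $l=\lceil(1-\delta)\log_2n\rceil$, obtaining
$h$ maps of output length $m$.  Let $K\ge16h/\delta$ be even.  Put
$a=\lceil\log_2(1/\alpha)\rceil$, $j=Ka/2$ and $t=\lfloor m/(4j)\rfloor$.
Note that $\alpha^K\le2^{-j}$.  Identify $\cX$ with a cyclic group, and let
$\Gamma$ be the $16$-regular graph on $\cX$ given by R3.  The nontrivial
eigenvalues of its transition matrix have modulus at most $1/2$.

An $m$-bit string specifies a $t$-step walk from $0$ in the power
$\Gamma^j$; surplus bits are ignored.  For $z\in\{0,1\}^l$, concatenate the
walks specified by $C_1(z),\ldots,C_h(z)$, omitting their starting
vertices, to obtain $x_1(z),\ldots,x_{ht}(z)$.  A {\em shift} is a walk
$(y_1,\ldots,y_{ht})$ in $\Gamma^{a+1}$.  For large $C$, the number of
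shifts is at most
$$|\cX|\,2^{8aht}\le|\cX|\,2^{4hl/K}\le n^{\delta/2}.$$
For every $z$ and every shift, list the set $\{x_i(z)+y_i:1\le i\le ht\}$.
This gives at most $n$ sets.  Complete the list with copies of $\cX$.

Let $U$ have density at least $\alpha$, and fix $z$.  By the expander mixing
lemma, a set of density at least $\alpha/2$ is adjacent in $\Gamma^{a+1}$ to
all but a fraction $\alpha/2$ of the vertices.  By induction on $i$, the
endpoints of walks through $U-x_1(z),\ldots,U-x_i(z)$ have density at least
$\alpha/2$.  So every $z$ contributes a listed set inside $U$, and
$2^l\ge n^{1-\delta}$.

Let $U$ have density at most $2^{-j}$, and fix a shift.  The block of the
transition matrix of $\Gamma^j$ between two translates of $U$ has $2$-norm
at most $2^{1-j}$.  Hence the fraction of $m$-bit strings whose walks pass
through $t$ prescribed translates of $U$ is at most
$$|\cX|^{1/2}\,2^{(1-j)(t-1)}\le|\cX|^{1/2}\,2^{j-m/8}<2^{-m/12}$$
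for large $C$.  By R4, fewer than $2^{\delta l/2}\le n^{\delta/2}$ strings
$z$ give a set inside $U$.  Summing over the shifts proves the lemma.
\end{proof}

The following lemma is all that the matrix constructions will use.

\begin{lemma}
Fix a rational $\delta\in(0,1)$.  From $H$ one can construct in polynomial
time a power of two $n$, larger than any prescribed constant, an integer
$s$ with $1\le s\le n^\delta$, and at most $s$ product sets in
$\{1,\ldots,n\}^2$, called obstacles, such that:
\begin{itemize}
\item[\rm(a)] If $H$ is $3$-colorable, some $M\times N$ with
$|M|,|N|\ge n^{1-\delta}$ meets no obstacle.
\item[\rm(b)] Otherwise, whenever $|M||N|>2n^{1+\delta}$, some obstacle
covers at least a fraction $1/(4s)$ of $M\times N$.
\end{itemize}
\label{lem:obstacles}
\end{lemma}

\begin{proof}
Take $K$ from Lemma~\ref{lem:sample}, and reduce $H$ to a system
$(\cX,\cY)$ by Lemma~\ref{lem:boost}.  We may assume both sets are large.
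Let $s=|\cX||\cY|$, and let $n$ be the least power of two exceeding a
sufficiently large constant power of $s$.  Lemma~\ref{lem:sample}, with
$\alpha=a$ and with $\alpha=1/2$, gives $S_1,\ldots,S_n\subset\cX$ and
$T_1,\ldots,T_n\subset\cY$.  Each conflict $(x,y)$ defines the obstacle
$\{i:x\in S_i\}\times\{j:y\in T_j\}$.

For (a), take a free pair $(U,V)$ with densities at least $a,1/2$, and let
$M=\{i:S_i\subset U\}$ and $N=\{j:T_j\subset V\}$.

For (b), note that $|M|,|N|>2n^\delta$.  Let $U$ consist of the elements
that lie in $S_i$ for at least $|M|/(2|\cX|)$ indices $i\in M$.  Then
$S_i\subset U$ for at least $|M|/2>n^\delta$ indices, so $U$ has density
greater than $a^K$.  The analogous set $V$ has density greater than
$2^{-K}$.  Hence $U\times V$ contains a conflict, and its obstacle covers
the required fraction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:obstacles} with $\delta=\eps/6$.  Fix an even
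$k_0\ge4$ with $k_0^\delta\ge2$.  Let $k=k_0^\nu$ be the largest power of
$k_0$ not exceeding $n^{1-\theta-2\delta}$, and put $P=n/k$.  Then
$$n^{\theta+2\delta}\le P\le k_0n^{\theta+2\delta}.$$
Let $R$ be the $\nu$th power of the adjacency matrix of the $k_0$-regular
graph on $n$ vertices given by R3.  Its entries are integers between $0$
and $k$.  Writing $J$ for the all-ones matrix, we have
\begin{equation}
\Vert R-J/P\Vert_2\le\Lambda:=k^{1/2+\delta},\qquad
P^2\Lambda^2\le Pn^{1+2\delta}.
\label{eq:R}
\end{equation}
Define
$$A(i,j)=\begin{cases}
1+\lfloor P\rfloor R(i,j)&\mbox{if $(i,j)$ lies in an obstacle},\\
1&\mbox{otherwise}.\end{cases}$$
The entries lie in $\{1,\ldots,n+1\}$.  If $H$ is $3$-colorable, then (Y)
holds by part (a) of the lemma.

Suppose that $H$ is not $3$-colorable.  Let $B=A(M,N)$ and
$z=(|M||N|)^{1/2}$.  The $2$-norm of a nonnegative matrix is monotone in
its entries, so \eqref{eq:R} gives
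$\Vert B\Vert_2\le z+P(z/P+\Lambda)$.  Therefore
\begin{equation}
\Vert B\Vert_2^2\le8z^2+2P^2\Lambda^2 .
\label{eq:two}
\end{equation}

If $z^2>2n^{1+\delta}$, some obstacle meets $M\times N$ in a product set of
size $y^2\ge z^2/(4s)$.  By \eqref{eq:R}, the entries of $R$ on this set sum
to at least
$$y^2/P-y\Lambda\ge(y^2-P^2\Lambda^2)/(2P).$$
They are nonnegative integers, so the sum of their squares is no smaller.
That sum of squares is at most $4\Vert B\Vert_F^2/P^2$, because
$\lfloor P\rfloor\ge P/2$.  Thus
$y^2\le8\Vert B\Vert_F^2/P+P^2\Lambda^2$.  Whatever the value of $z$, it
follows that
$$z^2\le\frac{32s}P\Vert B\Vert_F^2+4sP^2\Lambda^2+2n^{1+\delta}.$$
Substituting into \eqref{eq:two}, we obtain
$$\Vert B\Vert_2^2\le\frac{256s}P\Vert B\Vert_F^2
+34sP^2\Lambda^2+16n^{1+\delta}.$$
The first coefficient is at most $256n^{-\theta-\delta}$, and the other
terms are $O(n^{1+\theta+5\delta})$.  So (N) holds for large $n$.
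\end{proof}

\section{Hardness of the objective function on bitmap images}
\label{sec:bitmap}

The preceding construction depends on large entries, which a database of
black-and-white images does not have.  We now use a different mechanism.
A $0$--$1$ matrix whose ones are spread evenly with density $p=1-1/\gamma$
scores almost zero on every submatrix.  We raise the density slightly off
the obstacles and lower it on them.

\begin{theorem}
Fix a rational $\gamma>1$ and $0<\eps<1$.  It is NP-hard to approximate
$\fopt_\gamma$ within a factor $n^{1-\eps}$ on $n\times n$ matrices with
entries in $\{0,1\}$.
\label{thm:bitmap}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:obstacles} with a rational $\delta\le\eps/11$.  Put
$p=1-1/\gamma$ and $b=\lceil24s/p\rceil+2$.  Let $P$ be the least power of
two with $P\ge\max(2sb/p,2\gamma)$.  Then $P=O(n^{2\delta})$.

Identify $\{1,\ldots,n\}$ with the field of order $n$, and fix an additive
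subgroup of index $P$.  The {\em class} of an entry $(i,j)$ is the coset
containing the product $ij$.  The indicator matrix of a class is the average
of $J$ and $P-1$ matrices $\pm(\psi(ij))_{i,j}$, where $\psi$ is a
nontrivial additive character.  These are Hadamard matrices.  Hence the
indicator differs from $J/P$ by a matrix of $2$-norm at most $\sqrt n$.

Declare $\lceil pP\rceil+1\le P$ of the classes to be black.  Give each
obstacle $b$ black classes of its own, which is possible since
$sb\le pP/2$.  Set $A(i,j)=1$ if the class of $(i,j)$ is black and does not
belong to an obstacle containing $(i,j)$.  Set $A(i,j)=0$ otherwise.

Thus $A$ is a signed sum of at most $2P$ class indicators, some of them
restricted to product sets.  If $\omega(i,j)$ counts the obstacles
containing $(i,j)$, then
$$A=\bar A+E,\qquad
\bar A(i,j)=\frac{\lceil pP\rceil+1-b\,\omega(i,j)}P,\qquad
\Vert E\Vert_2\le\Lambda:=2P\sqrt n .$$
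All entries of $\bar A$ lie in $[p/2,1]$.  Off the obstacles they lie in
$[p+1/P,\,p+2/P]$, and on the obstacles they are at most $p-24s/(pP)$.
Since $A$ is a $0$--$1$ matrix,
\begin{equation}
f_\gamma(M,N)/\gamma=\Vert A(M,N)\Vert_2^2-p\sum_{M\times N}A(i,j).
\label{eq:binary}
\end{equation}
As before, let $z=(|M||N|)^{1/2}$.

If $H$ is $3$-colorable, take $M,N$ from part (a) of the lemma, so that
$z\ge n^{1-\delta}$.  The mean entry $a$ of $A(M,N)$ satisfies
$a\ge p+1/P-\Lambda/z\ge p+1/(2P)$ for large $n$, because $5\delta<1/2$.
Also $\Vert A(M,N)\Vert_2\ge az$.  Hence
$$f_\gamma(M,N)\ge\gamma a(a-p)z^2=\Omega(n^{2-4\delta}).$$

Suppose that $H$ is not $3$-colorable.  If $z^2\le2n^{1+\delta}$, then
$f_\gamma(M,N)\le z^2\le2n^{1+\delta}$.  Otherwise obstacles cover at least
$z^2/(4s)$ entries of $M\times N$.  The quantity
$\bar A(i,j)(\bar A(i,j)-p)$ is at most $-12s/P$ on these entries and at
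most $2/P$ elsewhere.  Its sum over $M\times N$ is therefore at most
$-z^2/P$.  Substitute the bounds
$$\Vert A(M,N)\Vert_2\le\Vert\bar A(M,N)\Vert_F+\Lambda,\qquad
\sum_{M\times N}A(i,j)\ge\sum_{M\times N}\bar A(i,j)-z\Lambda$$
into \eqref{eq:binary}.  Since $\Vert\bar A(M,N)\Vert_F\le z$, we get
$$f_\gamma(M,N)/\gamma\le-z^2/P+3z\Lambda+\Lambda^2
\le(9P/4+1)\Lambda^2=O(n^{1+6\delta}).$$
The two cases differ by a factor $\Omega(n^{1-10\delta})$, which exceeds
$n^{1-\eps}$ for large $n$.
\end{proof}

\section{Conclusions}

We have proved the conjecture of Biggs, Ghodsi and Vavasis and determined,
assuming ${\rm P}\ne{\rm NP}$, the exponent of the best approximation ratio
for their objective function on square matrices.  It is $1$ for fixed
$\gamma>1$ and $1-\theta$ for $\gamma=1+n^{-\theta}$, $0<\theta<1$.  In both
cases it is attained by the better of a single column and the whole matrix.
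A substantially stronger guarantee for the R1D subproblem must therefore
use assumptions on the data.

Our bounds are asymptotic and concern the worst case, and the reductions
have running times of very high degree.  They do not settle whether the R1D
heuristic recovers a topic in the nearly separable text model of
\cite{BGV}.

Two further questions remain.  First, Theorem~\ref{thm:bitmap} treats only
fixed $\gamma$, and we do not know the optimal exponent for $0$--$1$
matrices when $\gamma=1+n^{-\theta}$.  Second, the good submatrix in that
theorem only narrowly outweighs its penalty.  It would be interesting to
know how well the objective can be approximated on $0$--$1$ matrices that
contain a large all-ones block.

\end{document}
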